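# TRANSLATES AND DILATES OF A KERNEL AND THE CONVERGENCE RATE OF MULTIVARIATE NEAREST NEIGHBOR DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a kernel supported in the unit ball of $R^d$, with modulus of continuity $O((\log\log 1/\delta)^{-\gamma})$ for some $\gamma>1/2$. We find the exact order of the expected supremum of the centered Poisson process of intensity $N$ over a compact range of translates and dilates of $K$. It is the value $\Lambda_N(K)$ of a deterministic extremal problem whose constraints involve only averages over dyadic cubes. For $d\ge2$ and Yang's choice of $k_n$, the nearest neighbor estimate has the uniform rate $(\log n/n)^{\lambda/(d+3\lambda)}$ for all densities of smoothness $\lambda=m+\beta$ if and only if $\Lambda_N(K)=O(\sqrt{N\log N})$ and the moments of $K$ of orders $1,\dots,m$ vanish, order $m$ being exempt when $m$ is odd and $(d-1)\beta\le m$. For the same kernels we characterize the Donsker property and the uniform in bandwidth rate. The conditions on $\Lambda_N$ are invariant under bi-Lipschitz changes of variable, but not under homeomorphisms.

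## §1. Introduction

Suppose $X_1,\dots,X_n$ are drawn independently from a density $f$ on $R^d$, and write $a_n(x)$ for the distance from $x$ to the $k_n$-th nearest of them. Loftsgaarden and Quesenberry [1] estimated $f(x)$ from this distance. Moore and Yackel [2] and Mack and Rosenblatt [3] studied the version with a general kernel,
$$\hat f_n(x)=f_{n,a_n(x)}(x),\qquad f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).\tag1$$
In 1990, Yang [4] considered densities of Hölder smoothness $\lambda=m+\beta$ and continuous kernels whose level sets are nested topological spheres. Taking
$$k_n=\big\lfloor n^{2\lambda/(d+3\lambda)}(\log n)^{(d+\lambda)/(d+3\lambda)}\big\rfloor,\tag2$$
he stated that
$$\sup_{x\in R^d}|\hat f_n(x)-f(x)|=O\Big(\Big(\frac{\log n}n\Big)^{\lambda/(d+3\lambda)}\Big)\quad\text{a.s.}\tag3$$
holds for all such $f$ exactly when the moments of $K$ of orders $1,\dots,m$ vanish.

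Since $a_n(x)$ is random, the proof has to control the translates and dilates of $K$ together. Yang's idea was that a surface homeomorphic to a sphere should cut out about as many subsets of the sample as a sphere does. This raises two questions. Which property of $K$ determines the size of the empirical process? Under which changes of variable is it invariant?

Later work gives sufficient conditions. Giné and Guillou [5], Einmahl and Mason [6] and recently Portier [7] assume conditions of Vapnik–Chervonenkis type. Bracketing conditions are used in [8, 9, 10], and Wu and Wu [11] treat Riemann integrable kernels. For an arbitrary class of functions, two-sided bounds are due to Talagrand and to Bednorz and Martynek (see [12]). One of their terms is itself the expected supremum of a positive process, which Park and Pham [13] describe through covers of the sample space. These results do not give a test in terms of $K$. Such tests are known for stationary Gaussian processes (Dudley and Fernique) and random Fourier series (Marcus and Pisier [14]). We know of none for kernel estimates.

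In this paper we give such a test for kernels with a doubly logarithmic modulus of continuity (Assumption A below). It yields necessary and sufficient conditions for (3) when $d\ge2$, for the uniform in bandwidth rate, and for the Donsker property. Yang's invariance idea turns out to be correct for bi-Lipschitz maps and false for homeomorphisms, and both directions of his equivalence need correction.

The main point is the lower bound, which uses the dilations to decorrelate the fine structure of any kernel. The doubly exponential scales go back to Salem and Zygmund (see [15]). The truncated second moment of a mixture of likelihood ratios is a standard device in signal detection [16].

## §2. Assumptions and Main Results

Let $I=[-2,2)^d$. For $j\ge0$ put $\delta_j=2^{-2^j}$, and let $\mathscr D_j$ be the partition of $I$ into half-open dyadic cubes of side $\delta_j$. Let $V_j$ be the space of functions that are constant on these cubes and zero outside $I$. Let $E_j$ denote averaging over these cubes, and $\omega_j(K)$ the largest oscillation of $K$ on one of them. Set
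$$\psi(t)=(1+|t|)\log(1+|t|)-|t|.$$
Given $N\ge1$, call $w\in\bigcup_JV_J$ *admissible* if
$$w\ge-1\quad\text{and}\quad N\int\psi(E_jw)\le2^j\ \text{ for all }j\ge0.\tag4$$
Define
$$\Lambda_N(K)=\sup\Big\{N\Big|\int Kw\Big|:\ w\text{ admissible}\Big\}.\tag5$$
Up to constants, (4) says that the Poisson intensity $N(1+w)$, seen at any resolution $\delta$, has relative entropy at most $\log(1/\delta)$ with respect to the intensity $N$.

We identify $(x,h)\in R^d\times(0,\infty)$ with the map $g(y)=(x-y)/h$, and fix a compact set $H$ of such pairs with nonempty interior. Let $\Pi$ be a Poisson process of intensity $N$ on $R^d$, and put
$$Z(\phi)=\sum_{y\in\Pi}\phi(y)-N\int\phi,\qquad\Gamma_N(K)=\mathbf E\sup_{g\in H}|Z(K\circ g)|,\tag6$$
$$R_N(K)=\|K\|_\infty+\sum_{0\le j\le N}\omega_j(K)\log(j+2).\tag7$$

**Assumption A.** $K$ is continuous, $K\not\equiv0$, and $K(y)=0$ for $\|y\|\ge1$. Its modulus of continuity is $O((\log\log1/\delta)^{-\gamma})$ as $\delta\to0$, for some $\gamma>1/2$.

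Under Assumption A we have $\omega_j(K)=O(j^{-\gamma})$, and so $R_N(K)=o(\sqrt N)$.

As in [4], fix an integer $m\ge0$, $0<\beta\le1$ and $M>0$, and set $\lambda=m+\beta$. Let $\mathscr F$ be the class of densities with bounded derivatives up to order $m$ such that $|D^\alpha f(x)-D^\alpha f(y)|\le M\|x-y\|^\beta$ for $|\alpha|=m$.

**Theorem 1.** *Let $K$ be a bounded Borel function that vanishes outside $I$, with $\omega_j(K)\to0$. Then for all $N\ge1$,*
$$c\Lambda_N(K)-CR_N(K)\le\Gamma_N(K)\le C\Lambda_N(K),\tag8$$
*where $c,C>0$ depend only on $d$ and $H$. Under Assumption A, $\Gamma_N(K)\asymp\Lambda_N(K)$ as $N\to\infty$.*

**Theorem 2.** *Let $d\ge2$, let $K$ satisfy Assumption A and $\int K=1$, and let $k_n$ be given by (2). Put $m^*=m-1$ if $m$ is odd and $(d-1)\beta\le m$, and $m^*=m$ otherwise. Then (3) holds for every $f\in\mathscr F$ if and only if*
$$\Lambda_N(K)=O\big(\sqrt{N\log N}\big)\tag9$$
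*and*
$$\int y^\alpha K(y)\,dy=0\quad\text{for }0<|\alpha|\le m^*.\tag{10}$$

The sufficiency part also holds for $d=1$, and for continuous kernels without the modulus condition.

**Theorem 3.** *Let $d\ge1$ and let $K$ satisfy Assumption A.*

*(i) Condition (9) is necessary and sufficient in order that, for every bounded density $f$,*
$$\sup_{\log n/n\le h^d\le1}\sqrt{\frac{nh^d}{\log n}}\ \sup_x|f_{n,h}(x)-\mathbf Ef_{n,h}(x)|=O(1)\quad\text{a.s.}\tag{11}$$

*(ii) The class $\{K\circ g:g\in H\}$ is Donsker for every law with a bounded density if and only if*
$$\lim_{j\to\infty}\limsup_{N\to\infty}N^{-1/2}\Lambda_N(K-E_jK)=0.\tag{12}$$

*(iii) Let $T$ be a bi-Lipschitz homeomorphism of $R^d$ that maps the unit ball onto itself. Then $\Lambda_N(K\circ T)\asymp\Lambda_N(K)$, and each of (9) and (12) holds for $K\circ T$ if and only if it holds for $K$.*

**Theorem 4.** *Let $d\ge2$, and let $K_0$ be the density proportional to $(1-\|y\|^2)_+^2$. There is a homeomorphism $T$ of $R^d$, equal to the identity outside the unit ball, such that $K=K_0\circ T$ is an even density satisfying Assumption A and the following hold.*

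*(i) If $\lambda\le2$, $f\in\mathscr F$ and $h=(\log n/n)^{1/(d+2\lambda)}$, then $\mathbf E\sup_x|f_{n,h}(x)-f(x)|=O((\log n/n)^{\lambda/(d+2\lambda)})$.*

*(ii) If $f\in\mathscr F$ is a positive constant on some ball, $k_n\to\infty$ and $k_n/n\to0$, then for some $c>0$,*
$$\liminf_n\mathbf P\Big\{\sup_x|\hat f_n(x)-f(x)|\ge c(\log n)^{-2}\Big\}>0.$$

Thus one kernel attains Stone's optimal rate [17] with a fixed bandwidth, and no polynomial rate with the nearest neighbor bandwidth. Its level sets are nested topological spheres, so Theorem 1 of [4] needs the extra condition (9). Theorem 3 of [4] fails when $m^*<m$. For example, if $d=2$ and $m=1$, every Lipschitz kernel supported in the unit ball with $\int K=1$ gives (3), whatever its first moments.

## §3. The Proof of Theorems

The letters $c,C$ denote positive constants that may change from line to line. In Lemmas 1–6 they do not depend on $K$, $N$ or $j$, and $K$ is as in Theorem 1. Probability spaces are taken complete, so all suprema below are measurable. We write $|B|$ for Lebesgue measure.

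The function $\psi$ is even and convex, its conjugate is $\psi^*(u)=e^{|u|}-1-|u|$, and
$$\frac{t^2}{2(1+|t|)}\le\psi(t)\le\min\Big\{\frac{t^2}2,\ |t|\log(1+|t|)\Big\},\qquad\psi(s+t)\le2\psi(s)+2\psi(t).\tag{13}$$
We also use the exponential formula
$$\mathbf Ee^{Z(\phi)}=\exp\Big(N\int(e^\phi-1-\phi)\Big).\tag{14}$$

**Lemma 1.** *$\Lambda_N$ is a seminorm, $\Lambda_N(E_jK)\le\Lambda_N(K)$, and $\Lambda_N\le\Lambda_{N'}\le(N'/N)\Lambda_N$ for $N\le N'$. For admissible $w$ and measurable $F\subset I$,*
$$N\int_F|E_jw|\le C\big(\sqrt{N|F|2^j}+2^j\big),\qquad N\int|w|\le CN.\tag{15}$$
*Moreover, with $\Delta_j=E_{j+1}-E_j$,*
$$\Lambda_N(K-E_lK)\le C\sqrt N\sum_{j\ge l}2^j\omega_j(K),\tag{16}$$
$$c\sum_{2^j\le N}2^{j/2}\|\Delta_jK\|_1\le\frac{\Lambda_N(K)}{\sqrt N}\le C\|K\|_\infty+C\sum_{2^j\le N}2^{j/2}\omega_j(K).\tag{17}$$

*Proof.* By convexity, if $w$ is admissible for $N$, then so is $E_jw$, and $(N/N')w$ is admissible for $N'$. A function admissible for $N'$ is admissible for $N$. This proves the first sentence.

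By (13), $|t|\le\sqrt{2\psi(t)}+2\psi(t)$, which gives the first part of (15). The second follows from $|w|\le w+2$ and $\int w=\int E_0w$.

Since $|\int w\Delta_jK|\le\omega_j\int|E_{j+1}w|$, we obtain (16). Stopping the expansion at the largest $J$ with $2^J\le N$ leaves a remainder of at most $CN\omega_J$, and gives the upper bound in (17). For the lower bound take
$$w=c\sum_{j\le J}\sqrt{2^j/N}\,\Delta_j(\operatorname{sign}\Delta_jK).$$
Then $|E_iw|\le Cc\sqrt{2^{\min(i,J)}/N}$, so $w$ is admissible for small $c$. ∎

For $u\in V_j$ put $\|u\|_{(j)}=\sup\{N\int uw:\ w\in V_j,\ N\int\psi(w)\le2^j\}$. In the next two lemmas $T$ is a bi-Lipschitz homeomorphism of $R^d$, on which the constants may depend.

**Lemma 2.** *For $u\in V_j$ we have $\Gamma_N(u\circ T)\le C\|u\|_{(j)}$.*

*Proof.* Assume $\|u\|_{(j)}=1$, and write $\delta=\delta_j$ and $u_g=u\circ T\circ g$. Test the norm against a function $w$ supported on one cube, with $N\int|w|$ equal to $\sqrt{N\delta^d}$ or to $1/(d+1)$. Both choices are allowed by (13). Hence
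$$\|u\|_\infty\big(1+\sqrt{N\delta^d}\big)\le C.\tag{18}$$
By convexity, $N\int uw\le\max\{1,2^{-j}N\int\psi(w)\}$ for all $w\in V_j$. Therefore $N\int\psi^*(2^ju)\le2^j$, and (14) gives $\mathbf E\exp(\pm2^jZ(u_g))\le e^{C2^j}$.

Let $H_l$ be a $2^{-l}$-net of $H$ with at most $C2^{l(d+1)}$ points, and let $g_l\in H_l$ be nearest to $g$. Put $l_0=4d2^j$ and $l_1=\max\{l_0,\lceil2\log_2N\rceil\}$. The exponential bound gives $\mathbf E\max_{g\in H_{l_0}}|Z(u_g)|\le C$.

If $g'$ is within $\varepsilon$ of $g$, then $u_{g'}=u_g$ outside the set $D(g,\varepsilon)$ of those $y$ for which $T(g(y))$ is within $C\varepsilon$ of a face of a cube of $\mathscr D_j$. We have $|D(g,\varepsilon)|\le C\varepsilon/\delta$. By (14) and a union bound,
$$\mathbf E\sup_g|Z(u_{g_{l+1}}-u_{g_l})|\le C\|u\|_\infty\big(\sqrt{lN2^{-l}/\delta}+l\big).$$
If $l_1>l_0$, then $N>\delta^{-2d}$, so $l_1^2\le CN^{1/4}\le C\sqrt{N\delta^d}$. Thus the sum of these terms over $l_0\le l<l_1$ is at most $C\|u\|_\infty\sqrt{N\delta^d}\le C$.

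Finally let $\varepsilon=2^{-l_1}$. Then $N\le\varepsilon^{-1/2}$ and $1/\delta\le\varepsilon^{-1/4}$. The number $\xi_g$ of points of $\Pi$ in $D(g,\varepsilon)$ therefore has mean at most $C\varepsilon^{1/4}$, and $\mathbf E\varepsilon^{-\xi_g/4}\le C$. Hence $\mathbf E\max_{g\in H_{l_1}}\xi_g\le C$. It follows that $\mathbf E\sup_g|Z(u_g-u_{g_{l_1}})|\le C\|u\|_\infty\le C$. ∎

**Lemma 3.** *$\Gamma_N(K\circ T)\le C\Lambda_N(K)$.*

*Proof.* Fix $J$, and let $K^+\in V_J$ equal the supremum of $K$ on each cube. Give $V_J$ the inner product $N\int uw$. Its admissible elements form the intersection of the closed convex sets
$$\{w\ge-1\},\qquad\Big\{N\int\psi(E_jw)\le2^j\Big\}\quad(0\le j\le J).$$
Each has $0$ as an interior point. The support function of such an intersection is the infimal convolution of the individual support functions, and the infimum is attained [18, Corollary 16.4.1].

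The support function of the first set is finite only at functions $-v$ with $v\ge0$, where it equals $N\int v$. That of the set with index $j$ is finite only on $V_j$, where it equals $\|\cdot\|_{(j)}$. Thus $K^+=\sum_{j\le J}u_j-v$ with $u_j\in V_j$ and $v\ge0$, and by (15),
$$\sum_j\|u_j\|_{(j)}+N\int v\le\Lambda_N(K)+CN\omega_J.$$
Since $K\le\sum u_j$,
$$Z(K\circ T\circ g)\le\sum_j|Z(u_j\circ T\circ g)|+CN\int v+CN\omega_J.$$
Apply Lemma 2, repeat the argument for $-K$, and let $J\to\infty$. ∎

We turn to the lower bound. If $g=(x,h)$ and $g'=(x',h')$, then $g'\circ g^{-1}(z)=t+sz$ with $t=(x'-x)/h'$ and $s=h/h'$. We identify this map with $(t,s)$. For $g,g'\in H$, the ratio $s$ lies in a fixed interval $\Sigma=[1/s_0,s_0]$.

**Lemma 4.** *Let $\phi,\chi\in L^2$ vanish outside $I$, and suppose $E_j\phi=0$ or $E_j\chi=0$. Then*
$$\int_\Sigma\int_{R^d}\Big|\int\phi(z)\chi(t+sz)\,dz\Big|^2dt\,ds\le C\delta_j^{2/3}\|\phi\|_2^2\|\chi\|_2^2.$$

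*Proof.* Inverting the map $z\mapsto t+sz$ interchanges $\phi$ and $\chi$, so assume $E_j\phi=0$. By Plancherel's theorem in $t$, the left side is a constant times
$$\int|\hat\chi(\xi)|^2\int_\Sigma|\hat\phi(-s\xi)|^2\,ds\,d\xi.$$
The restriction of $\hat\phi$ to a line through $0$ is the Fourier transform of the marginal of $\phi$ on that line. This marginal has $L^2$ norm at most $C\|\phi\|_2$, so the inner integral is at most $C\|\phi\|_2^2/\|\xi\|$. Also $E_j\phi=0$ gives $|\hat\phi(\xi)|\le C\delta_j\|\xi\|\,\|\phi\|_2$. Finally, $\min\{\|\xi\|^{-1},\delta_j^2\|\xi\|^2\}\le\delta_j^{2/3}$. ∎

By (4) there is $b=b(d)\ge2$ with $1+E_0w\le e^b$ for all admissible $w$. Given $\kappa>0$, define the increasing sequences
$$b_j=b+\frac{\kappa2^j}{\log(j+2)},\qquad U_j=(j+1)e^{b_j}.$$

**Lemma 5.** *For each admissible $w$ there is $w'\in\bigcup V_J$ with $w'\ge-1$ such that, for all $j$,*
$$1+E_jw'\le U_j,\qquad N\int\psi(E_jw')\le C2^j,\qquad N\Big|\int K(w-w')\Big|\le CR_N(K).$$
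*If $E_jw=0$, then $E_jw'=0$. The constants depend only on $d$ and $\kappa$.*

*Proof.* Work on $I$. Put $r=1+w$ and $\tau=\min\{j:E_jr>e^{b_j}\}\ge1$, with $\min\varnothing=\infty$. Set
$$v_j=E_{j-1}(r1_{\tau=j}),\qquad\nu_j=N\int v_j,\qquad1+w'=r1_{\tau=\infty}+\sum_{j\ge1}v_j.$$
The sum is finite, and $0\le v_j\le e^{b_{j-1}}$. On $\{\tau=j\}$ we have $\psi(E_jw)\ge(b_j-1)E_jr$. Hence
$$N|\{\tau=j\}|\le\nu_j\le\frac{2^j}{b_j-1}\le\frac{\log(j+2)}\kappa,\qquad\sum_j\nu_j\le CN.$$
It follows that $N|\int K(w-w')|\le\sum_j\nu_j\omega_{j-1}\le CR_N(K)$. Here the terms with $j>N+1$ contribute at most $CN\omega_{\lfloor N\rfloor}\le CR_N(K)$.

Next,
$$E_iw'=\big(1_{\tau>i}E_iw-1_{\tau\le i}\big)+\sum_{j\le i}v_j.$$
This gives the pointwise bound and the last assertion. For the bracket, $N\int\psi$ is at most $2^i+\sum_{j\le i}\nu_j\le C2^i$. Adding the $v_j$ one at a time and using $\psi'(t)=\log(1+t)$ for $t\ge0$, we get
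$$N\int\psi\Big(\sum_{j\le i}v_j\Big)\le\sum_{j\le i}\nu_j\log(1+je^{b_j})\le C2^i.$$
Now apply the last inequality in (13). ∎

**Lemma 6.** *Let $\sigma$ be a probability measure on $H$. Suppose that, for some $A\ge1$ and $0<\theta\le1$,*
$$(\sigma\times\sigma)\{(g,g'):g'\circ g^{-1}\in B\}\le A|B|^\theta\quad\text{for all Borel }B\subset R^d\times\Sigma.\tag{19}$$
*Let $w$ be admissible, and suppose that either $j_0=0$ or $E_{j_0}w=0$. Then with probability at least $c/(1+A\delta_{j_0}^{\theta/6})$,*
$$\sup_{g\in\operatorname{supp}\sigma}|Z(K\circ g)|\ge cN\Big|\int Kw\Big|-CR_N(K).$$
*The constants depend only on $d$, $H$ and $\theta$.*

*Proof.* Put $\eta=\theta(\log2)/24$, and take $w'$ from Lemma 5 with $\kappa=\eta/4$. Changing the sign of $K$ if necessary, assume $\int Kw'\ge0$. For a small constant $\varepsilon\le1/2$, set
$$\rho=1+\varepsilon w',\qquad\rho_j=1+\varepsilon E_jw'\in[1/2,U_j].$$
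For a positive function $r$ equal to $1$ outside a bounded set, let
$$L(r)=e^{-N\int(r-1)}\prod_{y\in\Pi}r(y).$$
This is the likelihood ratio of the intensity $Nr$ to the intensity $N$. By (14),
$$\mathbf EL(r)L(r')=\exp\Big(N\int(r-1)(r'-1)\Big).\tag{20}$$
Let $\mathbf Q_g$ be the law with density $L(\rho\circ g)$. For $g=(x,h)$, let $\Omega_g$ be the event that
$$Z(K\circ g)\ge\varepsilon h^dN\int Kw'-2\|K\|_\infty\tag{21}$$
and
$$L(\rho_j\circ g)\le e^{D+\eta2^j}\quad\text{for all }j\ge0,\tag{22}$$
where $D$ is a large constant. We estimate two moments of
$$W=\int L(\rho\circ g)1_{\Omega_g}\,d\sigma(g).$$

*First moment.* Under $\mathbf Q_g$, the variable $Y=Z(K\circ g)-\varepsilon h^dN\int Kw'$ has mean zero. If its variance is $v$, its fourth moment is at most $3v^2+v\|K\|_\infty^2$. When $v\le\|K\|_\infty^2$, Chebyshev's inequality gives (21) with probability at least $3/4$. Otherwise the fourth moment is at most $4v^2$. Hölder's inequality then shows that $|Y|$ has mean at least $\sqrt v/2$, and Cauchy–Schwarz gives $\mathbf Q_g(Y>0)\ge1/16$. So (21) always has probability at least $1/16$.

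Let $t_j=1/\log U_j$. Comparing second derivatives,
$$r^{1+t_j}-1-(1+t_j)(r-1)\le6e\,t_j\,\psi(r-1)\qquad(1/2\le r\le U_j).$$
The logarithm of the $\mathbf Q_g$-mean of $L(\rho_j\circ g)^{t_j}$ is $Nh^d$ times the integral of the left side at $r=\rho_j$. It is therefore at most $C\varepsilon t_j2^j$. Fix $\varepsilon$ so that $C\varepsilon\le\eta/2$. Then (22) fails with probability at most
$$\sum_j\exp\big(-t_jD-t_j\eta2^j/2\big).$$
Since $t_j\eta2^j/2\sim2\log j$, we can fix $D$ so that this sum is at most $1/32$. Hence $\mathbf EW=\int\mathbf Q_g(\Omega_g)\,d\sigma\ge1/32$.

*Second moment.* Fix $j$ and write
$$\phi=\sqrt N\Big(\frac\rho{\rho_j}-1\Big)=\sum_{i\ge j}\phi_i,\qquad\phi_i=\sqrt N\,\frac{\rho_{i+1}-\rho_i}{\rho_j}.$$
Then $E_i\phi_i=0$. By (13) and Lemma 5, $\|\phi_i\|_2^2\le CU_{i+1}2^i\le C\delta_i^{-1/6}$, because $\log U_i=o(2^i)$. By Lemma 4, the function $F_j(t,s)=\int\phi(z)\phi(t+sz)\,dz$ satisfies
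$$\|F_j\|_{L^2(R^d\times\Sigma)}\le C\Big(\sum_{i\ge j}\delta_i^{1/6}\|\phi_i\|_2\Big)^2\le C\delta_j^{1/6}.$$
Thus $B_j=\{|F_j|>1\}$ has measure at most $C\delta_j^{1/3}$. It is empty for large $j$, since $w'$ is a step function.

We have $\int(\rho-\rho_j)=\int(\rho/\rho_j-1)=0$, and so $L(\rho\circ g)=L(\rho_j\circ g)\,L((\rho/\rho_j)\circ g)$. If $g'\circ g^{-1}\notin B_j$, then (20) and (22) give
$$\mathbf E\big[L(\rho\circ g)1_{\Omega_g}L(\rho\circ g')1_{\Omega_{g'}}\big]\le Ce^{2\eta2^j}.$$
For $j=j_0$ the right side may be replaced by $C$, since either $j_0=0$ or $\rho_{j_0}=1$.

For each pair $(g,g')$ use the least $j\ge j_0$ with $g'\circ g^{-1}\notin B_j$. If this $j$ exceeds $j_0$, then $g'\circ g^{-1}\in B_{j-1}$. Since $e^{2\eta2^j}=\delta_{j-1}^{-\theta/6}$, (19) gives
$$\mathbf EW^2\le C+CA\sum_{j>j_0}\delta_{j-1}^{\theta/3}\delta_{j-1}^{-\theta/6}\le C\big(1+A\delta_{j_0}^{\theta/6}\big).$$
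Finally $\mathbf P(W>0)\ge(\mathbf EW)^2/\mathbf EW^2$. On $\{W>0\}$, (21) holds for some $g\in\operatorname{supp}\sigma$. Lemma 5 lets us replace $w'$ by $w$. ∎

We now pass to samples. From here on, constants may depend on $K$ and $f$. Let $\mu$ be the law of $X_1$, $\mu_n$ the empirical measure, and $S(x,a)$ the ball with center $x$ and radius $a$. We use three standard facts.

**(P)** Let $n'$ be an independent Poisson variable with mean $n$. For any class of functions $\phi$ bounded by $U$ and supported in a set $G$,
$$\mathbf E\sup_\phi\Big|\sum_{i\le n}\phi(X_i)-\sum_{i\le n'}\phi(X_i)\Big|\le U\sqrt n\,\mu(G)\le U\sqrt{n\mu(G)}.$$
Also, by Jensen's inequality, the expected supremum of a centered Poisson process increases with its intensity measure.

**(T)** Talagrand's inequality [19]: consider a countable class bounded by $U$ with variances at most $v$. With probability at least $1-e^{-t}$, the supremum of $|\sum_i(\phi(X_i)-\mathbf E\phi(X_i))|$ is at most twice its mean plus $C(\sqrt{nvt}+Ut)$.

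**(V)** The Vapnik–Chervonenkis inequality for relative deviations [20]: almost surely, for large $n$ and all open or closed balls $S$,
$$|\mu_n(S)-\mu(S)|\le C\big(\sqrt{\mu(S)\log n/n}+\log n/n\big).$$

In Lemmas 7–9, $K$ is continuous and vanishes for $\|y\|\ge1$.

**Lemma 7.** *Let $Q$ be a cube of side $h$, and $Q^*$ the concentric ball of radius $(2+\sqrt d)h$. Suppose $nh^df\le N$ on $Q^*$, where $N\ge\log n\ge1$. Then with probability at least $1-n^{-4}$,*
$$\sup_{x\in Q,\ h\le a\le2h}na^d|f_{n,a}(x)-\mathbf Ef_{n,a}(x)|\le C\big(\Lambda_N(K)+\sqrt{N\log n}\big).$$

*Proof.* The functions involved are supported in $Q^*$, and $n\mu(Q^*)\le CN$. After rescaling by $h$, (P) and Lemma 3 bound the mean of the supremum by $C(\Lambda_N(K)+\sqrt N)$. Apply (T). ∎

Write $k=k_n$, $p=k/n$ and $a_*=p^{1/(d+\lambda)}$. Following [4], put
$$\tilde f_n(x)=\int K(u)f(x-a_n(x)u)\,du.$$

**Lemma 8.** *Let $f\in\mathscr F$, $k/\log n\to\infty$ and $p\to0$. Almost surely, for large $n$ and all $x$, with $a=a_n(x)$,*
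$$p/2\le\mu(S(x,a))\le2p,\tag{23}$$
$$|\hat f_n(x)-\tilde f_n(x)|\le C\big(\Lambda_k(K)/k+\sqrt{\log n/k}+a_*^\lambda\big).\tag{24}$$
*If $a\ge a_*$, then $|\tilde f_n(x)|+f(x)\le Ca_*^\lambda$. If $a<a_*$, then $a^{|\alpha|}|D^\alpha f(x)|\le Cpa^{-d}$ for $|\alpha|\le m$.*

*Proof.* The closed ball $S(x,a)$ contains at least $k$ observations and the open ball fewer, so (V) gives (23).

For any $r>0$, the Taylor polynomial of $f$ at $x$ differs from $f$ by at most $Cr^\lambda$ on $S(x,r)$. All norms on polynomials of degree at most $m$ are equivalent, and so
$$r^{|\alpha|}|D^\alpha f(x)|\le C\big(r^{-d}\mu(S(x,r))+r^\lambda\big),\qquad|\alpha|\le m.$$
If $a\ge a_*$, take $r=a_*$ to get $f(x)\le Ca_*^\lambda$. Also $|\hat f_n(x)|+|\tilde f_n(x)|\le Cpa^{-d}\le Ca_*^\lambda$. This settles that case.

If $a<a_*$, take $r=a$ to get the derivative bounds. Choose a dyadic $h$ with $h\le a\le2h$, and the grid cube $Q\ni x$ of side $h$. Then $\mu(Q^*)\ge p/2$, and Taylor's formula gives $nh^df\le Ck$ on $Q^*$. Since $f$ is bounded, $h^d\ge cp$. The dyadic cubes of side at most $1$ with these properties form a nonrandom family of size at most $Cp^{-1}\log n\le Cn$. Lemma 7 with $N=Ck$, Lemma 1 and the Borel–Cantelli lemma give (24). ∎

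**Lemma 9.** *Let $d\ge2$, let $K$ satisfy Assumption A, and let $f$ be continuous with $f(0)>0$. If $k\to\infty$ and $p\to0$, then for large $n$, with probability at least $c$,*
$$\sup_{\|x\|\le a_n(0)}|\hat f_n(x)-\tilde f_n(x)|\ge c\Lambda_k(K)/k-C\sqrt{\log k/k}.$$

*Proof.* Write the $k$-th nearest observation to $0$ as $re$ with $\|e\|=1$. Then $r\to0$ in probability and $n\mu(S(0,r))=k+O_P(\sqrt k)$. Condition on $re$. The $k-1$ nearer observations, divided by $r$, are independent on the unit ball with density
$$\pi(u)=r^df(ru)/\mu(S(0,r)).$$
Let $V$ be the volume of the unit ball. With probability tending to one, $1/(2V)\le\pi\le2/V$ on $S(0,2)$, and no other observation has $|\,\|X_i\|/r-1|\le2k^{-2}$. In that case
$$a_n(rx)=r\|x-e\|\quad\text{for }\|x\|\le k^{-2}/2.$$
Let $\sigma$ be the law of $g=(e+h\zeta,h)$, where $h$ is uniform on $\{|h-1|\le k^{-2}/4\}$ and $\zeta$ is independent and uniform on the cap $\{\|\zeta\|=1,\ \|\zeta+e\|\le k^{-2}/4\}$. Each $g=(x,h)$ in its support satisfies $a_n(rx)=rh$.

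We verify (19). Here $g'\circ g^{-1}=(t,s)$ with $s=h/h'$ and $t=\zeta'-s\zeta$. Its law is at most $Ck^{4d}$ times the law obtained when $\zeta,\zeta'$ are uniform on the whole sphere and $s$ is uniform on $[1/2,2]$, all independent. Under the latter law, $t$ is rotation invariant and $\|t\|^2=1+s^2-2su$, where $u=\zeta\cdot\zeta'$ has density $c(1-u^2)^{(d-3)/2}$. The event $|u|>1-\varepsilon$ has probability at most $C\sqrt\varepsilon$. Off this event $\|t\|^2\ge\varepsilon$, and the density of $(t,s)$ is at most
$$C(1-u^2)^{(d-3)/2}\|t\|^{2-d}\le C\varepsilon^{-(d-1)/2}.$$
Taking $\varepsilon=|B|^{2/d}$ gives (19) with $\theta=1/d$ and $A=Ck^{4d}$.

Put $N=k/(2V)$. Let $j_0$ be the least integer with $A\delta_{j_0}^{\theta/6}\le1$, so that $2^{j_0}\le C\log k$. For admissible $w$, set
$$\bar w=E_{j_0}w,\qquad w^\circ=(w-\bar w)1_{\bar w\le1}.$$
Then $E_{j_0}w^\circ=0$, and $w^\circ/4$ is admissible by (13). Since $|w|\le w+2$, (15) gives
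$$N\int|w-w^\circ|\le3N\int|\bar w|\le C\sqrt{k\log k}.$$
Take $w$ nearly optimal in (5) and apply Lemma 6 to $w^\circ/4$. With probability at least $c$,
$$\max_{g\in\operatorname{supp}\sigma}|Z(K\circ g)|\ge c\Lambda_k(K)-C\sqrt{k\log k}.\tag{25}$$

Adding or deleting $O_P(\sqrt k)$ points turns the rescaled nearer observations into a Poisson process of intensity $k\pi$ on $S(0,1+k^{-2})$. This ball contains the supports of all the functions $K\circ g$. The process is the union of $\Pi$, restricted to the ball, and an independent Poisson process of intensity $k\pi-N$, whose centered sums we denote by $Z'$. Uniformly in $g=(x,h)\in\operatorname{supp}\sigma$,
$$n(rh)^d\big(\hat f_n(rx)-\tilde f_n(rx)\big)=Z(K\circ g)+Z'(K\circ g)+O_P(\sqrt k).$$
Choose $g$ attaining the maximum in (25). Given $re$ it is independent of $Z'$, so $Z'(K\circ g)=O_P(\sqrt k)$. Since $n(rh)^d\le Ck$ with probability tending to one, the lemma follows. ∎

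**Proof of Theorem 1.** The upper bound is Lemma 3. Normalized Lebesgue measure on $H$ satisfies (19) with $\theta=1$ and $A=A(d,H)$. Lemma 6 with $j_0=0$ then gives the lower bound, both in mean and with probability at least $c$.

Under Assumption A, choose $j$ with $E_jK\ne0$. The function $w=cN^{-1/2}\operatorname{sign}E_jK$ is admissible, so $\liminf N^{-1/2}\Lambda_N(K)>0$. Hence $R_N(K)=o(\Lambda_N(K))$. ∎

**Proof of Theorem 2.** Let $r_n$ be the rate in (3). By (2), $a_*^\lambda\asymp\sqrt{\log n/k}\asymp r_n$. So (9) and (24) imply
$$\sup_x|\hat f_n(x)-\tilde f_n(x)|=O(r_n)\quad\text{a.s.}\tag{26}$$

*Sufficiency.* By Lemma 8 it remains to bound $|\tilde f_n(x)-f(x)|$ when $a=a_n(x)<a_*$. If $m^*=m$, Taylor's formula gives the bound $Ca^\lambda$.

Otherwise $m$ is odd, and the bound is $Ca^\lambda+Ca^mG$, where $G$ is the maximum absolute value on the unit sphere of the Taylor form of degree $m$ at $x$. This form is odd, so it equals $-G$ at some unit vector $v$. By Lemma 8, for $t\ge a$,
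$$0\le f(x+tv)\le Cpa^{-d}(t/a)^{m-1}-Gt^m+Ct^\lambda.$$
Choose $t$ by $t^{1+\beta}=pa^{-(d+m-1)}$. Then $t\ge a$ and $G\le Ct^\beta$. Hence
$$a^mG\le Cp^{\beta/(1+\beta)}a^{(m-(d-1)\beta)/(1+\beta)}\le Ca_*^\lambda,$$
because the exponent of $a$ is nonnegative. This proves (3).

*Necessity.* Any smooth compactly supported density belongs to $\mathscr F$ after a sufficiently large dilation. So $\mathscr F$ contains densities with each of the local forms used below.

First let $f$ be a positive constant near $0$. With probability tending to one, $\tilde f_n(x)=f(x)$ for $\|x\|\le a_n(0)$. Then (3) and Lemma 9 force $\Lambda_{k_n}(K)=O(\sqrt{k_n\log n})$. Since $\log k_n\asymp\log n$ and $k_{n+1}/k_n\to1$, Lemma 1 gives (9).

Now (26) holds, so $\sup_x|\tilde f_n-f|=O(p^{\lambda/(d+\lambda)})$ a.s. for every $f\in\mathscr F$. Suppose (10) fails, and let $q\le m^*$ be the least positive order of a nonzero moment. Choose a unit vector $e$ with $\int(e\cdot u)^qK(u)\,du\ne0$, and write $t=e\cdot y$. In each of the following cases, the order of $a=a_n(x)$ is read from (23).

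(a) If $q$ is even, take $f=ct^q$ near $0$, and $x=0$. Then $|\tilde f_n(0)-f(0)|\asymp a^q\asymp p^{q/(d+q)}$.

(b) If $q$ is odd and $q<m$, take $f=ct^{q+1}$ near $0$, and $x=\pm p^{1/(d+q+1)}e$. Then $a\asymp\|x\|$ and $\tilde f_n(x)-f(x)=c_1a^q(e\cdot x)+c_2a^{q+1}$ with $c_1\ne0$. For one choice of sign this has absolute value at least $cp^{(q+1)/(d+q+1)}$.

(c) If $q=m$ is odd, then $(d-1)\beta>m$. Take $f=ct^{m-1}+c't^m$ near $0$, with $c'\neq0$, and $x=0$. Then $|\tilde f_n(0)-f(0)|\asymp a^m\asymp p^{m/(d+m-1)}$.

In each case the exponent of $p$ is less than $\lambda/(d+\lambda)$, a contradiction. ∎

**Proof of Theorem 3.** (i) Assume (9). Consider the grid cubes $Q$ at the $O(\log n)$ relevant dyadic scales $h$. If $\mu(Q^*)\le\log n/n$, then by (V) the supremum in Lemma 7 is at most $C\log n\le C\sqrt{nh^d\log n}$. There are at most $Cn$ other cubes. Applying Lemma 7 to them with $N=Cnh^d$ gives (11).

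Conversely, take $f=1$ on $[-1/2,1/2]^d$, $h^d=n^{-1/2}$ and $N=\sqrt n$. By (P) and the proof of Theorem 1, the supremum in Lemma 7 for $Q=[0,h]^d$ exceeds $c\Lambda_N(K)-C\sqrt N$ with probability at least $c$. So (11) implies (9).

(ii) By (P) and Lemma 3, the normalized empirical process over $\{(K-E_jK)\circ g:g\in H\}$ has expected supremum at most $Cn^{-1/2}\Lambda_n(K-E_jK)+\omega_j(K)$. The class $\{(E_jK)\circ g\}$ is Donsker, since its members are linear combinations, with fixed coefficients, of finitely many indicators of cubes. Thus (12) implies asymptotic tightness, and so the Donsker property.

Conversely, suppose the class is Donsker for the uniform law on a cube containing all the supports. Let $K_\varepsilon$ be a mollification of $K$ at scale $\varepsilon$. Let $H'$ be a compact subset of the interior of $H$ with nonempty interior. For $(x,h)\in H'$, the function $(K-K_\varepsilon)\circ g$ is an average of differences between the members of the class indexed by $(x,h)$ and $(x-hz,h)$, with $\|z\|\le\varepsilon$. A Donsker class is asymptotically equicontinuous in mean [21, §2.3]. So (P), Lemma 1 and Theorem 1 for $H'$ give
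$$\lim_{\varepsilon\to0}\limsup_NN^{-1/2}\Lambda_N(K-K_\varepsilon)=0.\tag{27}$$
By Lemma 1,
$$\Lambda_N(K-E_jK)\le2\Lambda_N(K-K_\varepsilon)+C_\varepsilon\sqrt N\sum_{i\ge j}2^i\delta_i.$$
This yields (12).

(iii) The function $K\circ T$ satisfies Assumption A. By Theorem 1 and Lemma 3, $\Lambda_N(K\circ T)\le C\Gamma_N(K\circ T)\le C\Lambda_N(K)$ for large $N$. If (12) holds for $K$, then so does (27). The function $K_\varepsilon\circ T$ is Lipschitz with compact support, so its class is Donsker. Applying Lemma 3 to $(K-K_\varepsilon)\circ T$ shows, as in (ii), that the class of $K\circ T$ is Donsker. The converses follow on using $T^{-1}$. ∎

**Proof of Theorem 4.** Let $\chi\not\equiv0$ be smooth and even, with compact support in $\{\|y\|<1,\ y_2\ne0\}$ and $\int\chi\,dy_2\equiv0$. Put $M_j=\delta_j^{-3/2}$ and
$$K(y)=K_0(y)+\varepsilon\chi(y)\sum_{j\ge1}j^{-2}\cos(2\pi M_jy_1).$$
For small $\varepsilon>0$, $\partial K/\partial y_2$ has the same sign as $\partial K_0/\partial y_2$. So on each half-chord of the unit ball that starts on $\{y_2=0\}$ and is parallel to the second axis, $K$ and $K_0$ are strictly monotone with the same end values. Let $T(y)$ be the point of the same half-chord at which $K_0$ equals $K(y)$, and let $T(y)=y$ off the support of $\chi$. Then $T$ is a homeomorphism, and $K=K_0\circ T$ is an even density.

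The modulus of continuity of $K$ is at most
$$C\delta+C\sum_jj^{-2}\min(1,M_j\delta)=O\big((\log\log1/\delta)^{-1}\big),$$
so Assumption A holds. The terms with index less than $j$ oscillate by $O(\delta_j^{1/4})$ on the cubes of $\mathscr D_j$. Those with index greater than $j$ have averages $O(\delta_j)$ on the cubes of $\mathscr D_{j+1}$. The $j$-th term has averages $O(\delta_j^{1/2})$ on $\mathscr D_j$ and oscillation $O(\delta_j^{1/2})$ on $\mathscr D_{j+1}$. Hence
$$\Delta_jK=\varepsilon j^{-2}\chi\cos(2\pi M_jy_1)+O(\delta_j^{1/4}).$$
By (17), $\Lambda_N(K)\ge cN(\log N)^{-2}$ for large $N$. Lemma 9, applied at the center of the ball on which $f$ is constant, gives (ii).

For (i), the bias is $O(h^\lambda)$ because $K$ is even. The addition formula for the cosine reduces the $j$-th term of $K$ to two classes of the form $\{\chi((x-\cdot)/h)\,v(\cdot):x\in R^d\}$, where $|v|\le1$ and $v$ does not depend on $x$. For any probability measure, at most $Ct^{-2}$ grid cubes $Q$ of side $h$ have $Q^*$ of mass greater than $t^2$. As $\chi$ is Lipschitz, these classes have $L^2$ covering numbers at most $Ct^{-d-2}$ at radius $t$, uniformly in $j$, $h$ and the measure. The same holds for $K_0$.

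For a bounded class with such covering numbers and second moments at most $Ch^d$, the expected supremum of the centered sums is at most $C(\sqrt{nh^d\log(2/h)}+\log(2/h))$ [6, §2]. Summing with the weights $j^{-2}$ proves (i). ∎

**Remark 1.** Very rough kernels can satisfy (9) and (12). In each cube of $\mathscr D_j$ inside the unit ball choose one cube of $\mathscr D_{j+1}$, and let $F$ be their union, so that $|F|\le C\delta_j$. Let $\phi_j$ be a sum of tents of height one supported on the chosen cubes. We claim that $\Lambda_N(\phi_j)\le C\sqrt N$ for all $j$ and $N$.

If $\delta_j>1/N$, apply (15) to $E_{j+2}\phi_j$ and (16) to the remainder. If $\delta_j\le1/N$, Young's inequality with $t=\frac12\log(1/\delta_j)$ gives
$$N\Big|\int\phi_jw\Big|\le N\int_F(E_{j+1}w+2)\le\frac{2^{j+1}+N|F|e^t}t+2N|F|\le C\sqrt N.$$
By (16) and dominated convergence, $\sum_jj^{-2}\phi_j$ satisfies (9) and (12). Yet its modulus of continuity, like that of the kernel in Theorem 4, is only doubly logarithmic.

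**Remark 2.** The sum in $R_N(K)$ cannot be omitted from (8). Let $N\ge3$ be an integer, and fix $l$ with $2^l\ge3d+1$. Assign to the three-element subsets $S$ of $\{1,\dots,N\}$ large levels $j_S$, at least $l$ apart. Let $F_S$ consist of one cube of $\mathscr D_{j_S+l}$ from each cube of $\mathscr D_{j_S}$. Put
$$\rho_i=\prod_{S\ni i}\frac{|I|}{|F_S|}1_{F_S},$$
and let $K$ be the indicator of $\bigcup_i\{\rho_i>0\}$. Then
$$\sum_i\int_I\psi(E_j\rho_i-1)\le\sum_i\int_IE_j\rho_i\log E_j\rho_i\le C\sum_{j_S<j}2^{j_S}\le C2^j.$$
So $w=cN^{-1}\sum_i(\rho_i-1_I)$ is admissible, and $\Lambda_N(K)\ge cN$.

On the other hand, any three points of $\{K=1\}$ lie in a common $F_S$. A union bound over a $\delta_{j_S+l}$-net of $H$ shows that some $g$ maps three points of $\Pi$ into $F_S$ with probability at most $CN^3\delta_{j_S}$. Thus $\Gamma_N(K)\le3$ when the levels are large enough. We do not know whether the exponent $1/2$ in Assumption A can be lowered.
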